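# Smallest Smoothed Correlators for Multi-Well Matrix Models: Noiseless Spectra and a Nonlinear Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a symmetric double well the density of eigenvalues fluctuates less for even $N$ than for odd $N$. We ask how small the large $N$ fluctuations can be on a given support with many cuts, for regular potentials with $1/N$ corrections. For $\beta$-ensembles with $0<\beta\le1$, which include real symmetric matrices, the least value of $Z_{N+1}Z_{N-1}/Z_N^2$ is comparable to the square of a nonlinear capacity of the support, uniformly in the number of cuts. In this range the smoothed correlator can be made to disappear on supports shrinking to a compact set if and only if the set has capacity zero. For $1<\beta\le2$ we prove the lower bound, and we locate the threshold for self-similar Cantor sets without deciding the critical case.

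## 1. Introduction

When the eigenvalues of a matrix model fill one interval, their smoothed correlator depends only on its end points [1]. Brézin and Deo [2] found that for two symmetric cuts $[-b,-a]\cup[a,b]$ it also depends on the parity of $N$. In their Hermitian model the recurrence coefficient $R_N$, which equals the variance of ${\rm Tr}\,M$, tends to $(b+a)^2/4$ for odd $N$ and to $(b-a)^2/4$ for even $N$. The effect is due to the integer populations of the cuts [3], and theta function formulae are now proved for any fixed number of cuts and any $\beta$ [4, 5, 6].

The even value has a further peculiarity: it vanishes when the cuts shrink to points, while the odd value does not. Which other spectra can be made noiseless in this way? For Hermitian matrices, classical formulae for the Szegő kernel [7] give $(|E|/4)^2$ as the least variance on a support $E$, so the criterion is zero length. For other $\beta$ one has to estimate theta functions uniformly in the genus. We find a different criterion.

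Let $E\subset[0,1]$ be a finite union of closed intervals. Let $m(E)^2$ and $v(E)$ be the least large $N$ limits of $R_N=Z_{N+1}Z_{N-1}/Z_N^2$ and of ${\rm Var}\,{\rm Tr}\,M$ among the regular ensembles with support $E$, defined in section 2. A compact set $K\subset[0,1]$ is *noiseless* if $\inf_{E\supset K}v(E)=0$. Put

$$
W(\mu)=\iiint\frac{d\mu(x)\,d\mu(y)\,d\mu(z)}{{\rm diam}\{x,y,z\}^{\beta}},\qquad \gamma(K)=\sup_\mu W(\mu)^{-1/2},
\tag{1.1}
$$

where $\mu$ runs over the probability measures on $K$. By Wolff's inequality, $\gamma$ is comparable for $\beta<2$ to the Riesz capacity $\dot C_{(2-\beta)/3,\,3/2}$. It vanishes on sets of finite $\beta/2$-dimensional Hausdorff measure and is positive on sets of larger dimension [8].

**Theorem 1.** *Let $0<\beta\le1$. With constants depending only on $\beta$,*

$$
m(E)\asymp\gamma(E),\qquad m(E)^{8/\beta}\lesssim v(E)\lesssim m(E)^2 .
\tag{1.2}
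$$

*A compact set $K\subset[0,1]$ is noiseless if and only if $\gamma(K)=0$. The bound $m\gtrsim\gamma$ also holds for $1<\beta\le2$.*

**Theorem 2.** *Let $K_j$, made of $2^j$ intervals of length $\rho^j$, be the $j$-th stage of the Cantor set of ratio $\rho<1/2$ and dimension $d=\log2/\log(1/\rho)$. For $0<\beta\le1$, uniformly in $j$,*

$$
v(K_j)\asymp\Big(\sum_{i=0}^j(4\rho^\beta)^{-i}\Big)^{-1}.
\tag{1.3}
$$

*For $1<\beta\le2$, $v(K_j)$ stays bounded below if $\beta<2d$ and tends to zero if $\beta>2d$.*

Thus the middle thirds set is noiseless for Hermitian matrices but not for real symmetric ones. For $\beta=1$ and $\rho=1/4$ the least variance decays like $1/j$.

The closest analogues belong to Painlevé's problem on removable singularities, where analytic capacity is governed by Melnikov's curvature [9, 10]. The capacity (1.1) plays the same role for signed Riesz kernels [11]. Our lower bound is modelled on Melnikov's, and our upper bound ends with a tree recursion of the kind used by Pemantle and Peres for the Ising model [12]. In a related direction, Garban [13] showed that a high temperature free field does not feel an integrality constraint on a sufficiently dilute fractal.

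Section 2 recalls the large $N$ limit and identifies the smallest correlator. Section 3 collects inequalities for the addition of one eigenvalue. Section 4 treats a double well in which each well holds many cuts, and section 5 iterates the result. The lower bound is obtained in section 6, and section 7 deals with the variance and with Cantor sets. A Lee–Yang property needed in section 3 is proved in Appendix A.

## 2. Notation, Conventions

A confining real analytic potential $V$ is *regular* if its equilibrium density is positive inside the cuts, vanishes like a square root at their ends, and the equilibrium inequality is strict outside. Every union $E$ of $q$ cuts, with ends $a_i$, is such a support. To see this, choose $P$ of degree $q-1$ so that $P\sqrt{\prod(x-a_i)}$ has zero integral over each gap, and take for $V'$ a suitable multiple of its polynomial part.

We write

$$
Z_{N+r}[h]=\frac1{(N+r)!}\int\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^{N+r}e^{-\frac{\beta N}2V(\lambda_i)+h(\lambda_i)}d\lambda_i ,
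\tag{2.1}
$$

with the same one-body weight for all $r$. A *regular ensemble* has a regular $V$ and a correction $h=h_N$ bounded in $C^6$. The eigenvalues may be confined to any small neighbourhood of $E$ at an exponentially small cost, and we do so.

Let $I(\sigma,\sigma')=-\iint\log|x-y|\,d\sigma\,d\sigma'$ and $I(\sigma)=I(\sigma,\sigma)$. For $n\in\mathbb R^q$, let $\sigma_n$ minimize $I$ among the signed measures on $E$ with mass $n_i$ on the $i$-th cut, and put $Q(n)=I(\sigma_n)$. This quadratic form is positive definite if $E\subset[0,1]$. For an offset $a\in\mathbb R^q$ and a total charge $r$, define

$$
\Theta_\beta(a,r)=\sum_{n\in a+\mathbb Z^q,\ \sum n_i=r}e^{-\beta Q(n)/2},\qquad X=\sigma_n+\xi .
\tag{2.2}
$$

Here $n$ is distributed according to the terms of the sum, and $\xi$ is an independent Gaussian charge, neutral on each cut, with weight $e^{-\beta I(\xi)/2}$. Averages are written $\langle\cdot\rangle_{a,r}$, or $\langle\cdot\rangle_r$ if $a=0$, and $X(u)=\int u\,dX$.

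We use Theorem 2 of Shcherbina [5]. Apply it to $N+r$ eigenvalues with test function $h+\beta rV/2$, and complete the square using the equilibrium equation. For fixed $r$, uniformly for real $h$ bounded in $C^6$, it gives

$$
Z_{N+r}[h]=A_NB_N^r\,e^{\ell_N(h)}\,\Theta_\beta(a_N,r)\,\langle e^{X(h)}\rangle_{a_N,r}\,(1+o(1)).
\tag{2.3}
$$

The numbers $A_N,B_N$, the linear form $\ell_N$ and the offset $a_N$ do not depend on $r$ or $h$.

Completing the square again shows that a correction $h_N$ only changes these four objects. Corrections which are constant near each cut produce every offset of integer total. Any other offset is reduced to this case by subtracting the masses of a charge with constant potential on $E$. Thus every model (2.2) is a limit of gases (2.1), up to factors $AB^r$ and a deterministic shift of $X$ independent of $r$.

Regev and Stephens-Davidowitz [14] proved that the Gaussian mass $\theta(x)$ of a lattice translated by $x$ satisfies

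$$
\theta(x)^2\theta(y)^2\le\theta(0)^2\,\theta(x+y)\,\theta(x-y).
\tag{2.4}
$$

To second order in $y$, this says that the covariance on any translate dominates the covariance on the lattice. So the smoothed correlator, as a quadratic form, is smallest at $a=0$. Taking for $y$ a unit charge shows the same for $R_N$. Hence

$$
m(E)=\frac{\Theta_\beta(0,1)}{\Theta_\beta(0,0)},\qquad v(E)=\langle X(x)^2\rangle_0 .
\tag{2.5}
$$

In the symmetric double well, $a=0$ is the case of even $N$. Note that $m(tE)=t^{\beta/2}m(E)$, and that $m=(\ell/4)^{\beta/2}$ for one cut of length $\ell$.

For smooth $u$, let $\eta$ be the neutral charge on $[0,1]$ whose potential there is $u/\beta$ up to a constant. Then

$$
\langle e^{X(u)}\rangle_0=e^{\beta I(\eta)/2}\,\frac{\sum_n e^{-\frac\beta2\min I(\sigma-\eta)}}{\Theta_\beta(0,0)},
\tag{2.6}
$$

where $n$ is integral and neutral, and the minimum is over $\sigma$ with masses $n$. The fraction has the form $\theta(x)/\theta(0)$, which is at most $1$ by Poisson summation. Combining this with the covariance inequality gives

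$$
\tfrac12\langle X(u)^2\rangle_0\le\log\langle e^{X(u)}\rangle_0\lesssim\|u'\|_\infty^2 .
\tag{2.7}
$$

**Lemma 1.** *Both $m$ and $v$ increase with $E$. If $E'$ is obtained by removing neighbourhoods of finitely many points, then $m(E')\to m(E)$ as these neighbourhoods shrink.*

*Proof.* Since second moments are smallest on the lattice, $\theta(x)/\theta(0)$ decreases when the quadratic form increases. For $E'\subset E$, let $\bar n$ be the charges on the cuts of $E$ obtained by adding the charges $n$ of $E'$. Then $Q'(n)\ge Q(\bar n)$.

Suppose positive definite forms tend to $Q(\bar n)$ from above. Their minima at fixed $\bar n$ tend to $Q(\bar n)$, and their quadratic parts along the fibres tend to zero. By Poisson summation the fibre sums become independent of their centres. The ratio therefore tends to the ratio for $E$ with no charge allowed on the cuts which miss $E'$. That restriction is itself a limit of increases of the form.

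This proves monotonicity for $m$. The same argument applies to (2.6), whose second order term gives $v$.

In the last assertion $Q'(n)\to Q(\bar n)$, because points have zero logarithmic capacity and the capacitance across a closing gap diverges. So the same limit applies. ∎

## 3. Adding One Eigenvalue

A polynomial is called *stable* if it does not vanish when all its variables have positive real part.

**Proposition A.** *For $0<\beta\le2$ and distinct real points $x_i$, the polynomial $\sum_{|S|=N}\prod_{i<j\in S}|x_i-x_j|^\beta\prod_{i\in S}w_i$ is stable.*

The cases $\beta=2$ and $\beta=1$ follow from [15] and [16], and a version with three consecutive intervals holds for all $\beta$ [17]. The proof is in Appendix A. Stability implies that the occupations of any two sites are negatively correlated [15]. By Riemann sums this extends to the gases (2.1), with extra atoms added to the weight if we wish.

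**Lemma 2.** *Let $\beta\le2$ and $E\subset[0,1]$. For all $a,r$ and smooth $u,f$:*

(i) *If $0\le u\le1$, then $0\le\langle X(u)\rangle_{a,r+1}-\langle X(u)\rangle_{a,r}\le1$, also after a common tilt $e^{X(f)}$.*

(ii) *$R:=\Theta_\beta(a,r+1)\Theta_\beta(a,r-1)/\Theta_\beta(a,r)^2\le1$.*

(iii) *If $|u(x)-u(y)|\le|f(x)-f(y)|$ near $E$, then ${\rm Var}\,X(u)\le{\rm Var}\,X(f)$.*

(iv) *For $h=\beta\log(2-x)$, the tilt $e^{X(h)}$ raises the mean of $X(h)$ by $O(\sqrt R)$.*

*Proof.* By (2.3) it suffices to argue at finite $N$. We write $Z_N^w$ for the partition function with an extra one-body factor $w$.

Add an atom and send it to infinity. Its two states leave $N$ or $N+1$ eigenvalues, so negative correlation shows that the mean of $\sum u(\lambda_i)$ increases with $N$. Applying this to $u$ and to $1-u$ gives (i). It follows that $Z^w_{N+1}/Z^w_N$, which is homogeneous of degree one in $w$, increases with $w$.

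Add a second atom at $1/2$ and put $w=|x-\frac12|^\beta\le1$. Negative correlation of the two atoms gives $Z_{N+1}/Z_N\le Z^w_N/Z^w_{N-1}\le Z_N/Z_{N-1}$, which is (ii).

Since $N$ is fixed, the variance is the integral of $(u(x)-u(y))^2$ against a positive measure. This gives (iii).

For (iv), put an atom of weight $t$ at $x=2$, so that $w=e^h$. Let $0\le u\le1$, with $u(2)=0$, and let $\Delta$ be the change in the mean of $\sum u(\lambda_i)$ caused by the factor $w$. Negative correlation with the atom and (i), both applied to $1-u$, give $\Delta\ge-1$.

Now compare the means in the gases with partition functions $Z_{N+1}+tZ_N^w$ and $Z_N+tZ^w_{N-1}$. Using (i) again, we get

$$
0\le\Delta+\epsilon(1-\Delta),\qquad \epsilon=\frac{Z_{N+1}}{Z_{N+1}+tZ^w_N}+\frac{tZ^w_{N-1}}{Z_N+tZ^w_{N-1}} .
$$

Hence $-\Delta\le2\epsilon$. A suitable $t$ gives $\epsilon\le2(R_N/\min w)^{1/2}$. Finally take $u$ proportional to $\max h-h$ near $E$. ∎

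We shall also need a fugacity $\lambda$ for the charges. Let $b_i(n)$ be the coefficient of $z^n$ in one of

$$
e^{\lambda t_i(z+1/z)},\qquad \prod_{k\ge1}(1+\lambda\tau_kz)(1+\lambda\tau_k/z),
\tag{3.1}
$$

where $t_i,\tau_k>0$ and $\sum\tau_k<\infty$. Let $m(\lambda)=\Theta_1(\lambda)/\Theta_0(\lambda)$ be the ratio in (2.5) with the factor $\prod b_i(n_i)$ inserted in both sums.

**Lemma 3.** *Let $\beta\le2$ and write $m(\lambda)=\alpha\lambda(1-\kappa\lambda^2+\dots)$. Then for $\lambda>0$,*

$$
\frac{\alpha\lambda}{1+\kappa\lambda^2}\le m(\lambda)\le\alpha\lambda .
\tag{3.2}
$$

*Proof.* The polynomial $Z^w_{N+1}+tZ^w_N$, with $w=w_i$ near the $i$-th cut, is stable. Multiply it by powers of the $w_i$ so that charge $n_i$ corresponds to $w_i^{p+n_i}$, with $p$ large.

By the Grace–Walsh–Szegő theorem we may replace $w_i^{p+n}$ by $e_{p+n}(y_1,\dots,y_{2p})/\binom{2p}{p+n}$, where $e_j$ is the elementary symmetric function. Take the $y$'s to be $(\lambda\tau_k)^{\pm1}$ for $k\le p$, with $\tau_k=t_i/p$ in the first case of (3.1). They lie in the right half-plane when $\lambda$ does. As $p\to\infty$ the resulting factors become proportional to $b_i(n)$.

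Now let $N\to\infty$. By Hurwitz's theorem, $\Theta_1(\lambda)+t\Theta_0(\lambda)\ne0$ for ${\rm Re}\,\lambda>0$ and ${\rm Re}\,t>0$. So $1/m$ has positive real part in the right half-plane, and its Nevanlinna representation is

$$
\frac1{m(\lambda)}=\frac1{\alpha\lambda}+\lambda\Big(c+\int_{(0,\infty)}\frac{d\varrho(t)}{\lambda^2+t^2}\Big),\qquad c\ge0,\quad\varrho\ge0 .
$$

The bracket is nonnegative and decreases from its value $\kappa/\alpha$ at $\lambda=0$. ∎

## 4. The Double Well

Let $A,B\subset[0,1]$ be finite unions of intervals, with $m_A=m(A)$ and $m_B=m(B)$. We consider the support $E(L)=A\cup(B+L)$, and call $k,l$ the total charges of its two wells.

**Lemma 4.** *Let $\beta\le2$. For $L\ge L_0(\beta)$,*

$$
\langle k^2\rangle_0\gtrsim m_Am_BL^{-\beta},\qquad \langle k(k-1)\rangle_1\lesssim m_Am_BL^{-2\beta}.
\tag{4.1}
$$

*Moreover $m(E(L))\to m_A+m_B$ as $L\to\infty$.*

*Proof.* Let $X_A,X_B$ be the independent fields of the isolated wells, with charges $k,l$. Put $z^A_k=\Theta^A_\beta(0,k)/\Theta^A_\beta(0,0)$, and similarly for $B$. By Gaussian integration over $\xi$, the weight of $(k,l)$ is proportional to

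$$
z^A_kz^B_l\,L^{\beta kl}\langle e^{H}\rangle,\qquad H=\beta\iint\log\Big(1+\frac{y-x}L\Big)dX_A(x)\,dX_B(y).
$$

Expand $H=\sum c_{ij}Y^A_iY^B_j$, where $Y_i=X(x^i)/(1+i)$. Then $\sum|c_{ij}|\lesssim1/L$.

By Lemma 2(i) and (2.7), $\log\langle e^{tY_i}\rangle_k\le|kt|+O(t^2)$ uniformly in $i$. Hence $\log\langle e^{\delta Y_i^2}\rangle_k\lesssim\delta(1+k^2)$ for small $\delta$. By convexity, $\log\langle e^{|H|}\rangle\lesssim(1+k^2+l^2)/L$. The weight is therefore

$$
z^A_kz^B_l\,L^{\beta kl}\,e^{O((1+k^2+l^2)/L)} .
$$

Here $z_{\pm1}=m$, and Lemma 2(ii) gives $z_k\le m^{|k|}\le1$.

If $k+l=0$, the total weight is of order one, and $k=1$ has weight of order $m_Am_BL^{-\beta}$. If $k+l=1$, the terms $k=0,1$ give $(m_A+m_B)(1+O(1/L))$. The remaining terms, even multiplied by $k(k-1)$, add up to $O(m_Am_B(m_A+m_B)L^{-2\beta})$. The three assertions follow. ∎

To bring the wells close together we use two replicas $n,n'$, as in the proof of (2.4). Put $y=(n+n')/2$ and $y'=(n-n')/2$. Pairs of integer vectors $(n,n')$ correspond bijectively to pairs $(y,y')$ in a common class $c+\mathbb Z^q$, with $c\in\{0,\frac12\}^q$, and

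$$
Q(n)+Q(n')=2Q(y)+2Q(y').
\tag{4.2}
$$

Given $c$, the vectors $y,y'$ are thus independent, with inverse temperature $2\beta$. This is the origin of the restriction $\beta\le1$.

**Lemma 5.** *Let $\beta\le1$. If $A$ lies strictly to the left of $B$, and both lie in an interval of length $D$, then*

$$
m(A\cup B)\le(m_A+m_B)\Big(1-c_\beta\frac{m_Am_B}{D^\beta}\Big),\qquad c_\beta>0 .
\tag{4.3}
$$

*Proof.* Scale to $D=1$. Since $\sigma_n$ is a minimizer, $dQ(n)/dL=-2F(n,n)$, where $F$ is the symmetric bilinear form defined by

$$
F(n,n)=\int_A\int_{B+L}\frac{d\sigma_n(x)\,d\sigma_n(x')}{x'-x}.
$$

Take $n$ of total charge $1$ and $n'$ of total charge $0$. Then $y$ and $y'$ both have charge $\frac12$, and $F(n,n)-F(n',n')=4F(y,y')$. Therefore

$$
\frac d{dL}\log m(E(L))=\beta\big(\langle F\rangle_1-\langle F\rangle_0\big)=\beta\,\mathbb E_c\,F(p_c,p_c),
\tag{4.4}
$$

where $\mathbb E_c$ is the average over classes and $p_c=2\langle y\rangle_{c,1/2}$.

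Each class is symmetric under $y\to-y$, so $p_c=\langle y\rangle_{c,1/2}-\langle y\rangle_{c,-1/2}$. By Lemma 2(i) at $2\beta$, the measure $\sigma_{p_c}$ is positive. It follows that (4.4) is nonnegative for every $L\ge0$, and is at least

$$
\frac\beta{L+1}\,\mathbb E_c\big[\sigma_{p_c}(A)\,\sigma_{p_c}(B+L)\big]=\frac\beta{L+1}\big(\langle k^2\rangle_0-\langle k(k-1)\rangle_1\big).
$$

The equality is the same replica identity, applied to the form $kl$.

By (4.1) the last expression is $\gtrsim m_Am_BL^{-1-\beta}$ once $L$ exceeds a constant. Integrating over $L$ gives $\log(m_A+m_B)-\log m(A\cup B)\gtrsim m_Am_B$. Since $m_Am_B\le1$, this is (4.3). ∎

## 5. Many Wells

We now prove $m\lesssim\gamma$ for $\beta\le1$. Choose a generation of dyadic intervals, the *leaves*, so fine that each leaf meets at most one cut. By Lemma 1 we may open small gaps at the ends of all the leaves.

Write $m_J=m(E\cap J)$ for dyadic $J$, with $m(\emptyset)=0$. We construct a measure $\mu$ of mass $m(E)$. The mass of $J$ is shared between its halves $J_1,J_2$ in the ratio $m_{J_1}:m_{J_2}$, and on a leaf it is spread uniformly over $E\cap J$.

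The ratio $\omega_J=\mu(J)/m_J$ equals $1$ for $J=[0,1]$. It takes a common value $\omega'$ on the occupied halves of $J$, and (4.3) gives

$$
\omega'\le\omega_J\le1,\qquad \frac{\mu(J_1)\mu(J_2)}{|J|^\beta}\le\omega_J\frac{m_{J_1}m_{J_2}}{|J|^\beta}\le\frac{\omega_J-\omega'}{c_\beta}.
$$

The right side telescopes along each branch. Integrating against $\mu$ we obtain

$$
\sum_{J\ \text{above the leaves}}\frac{\mu(J)\mu(J_1)\mu(J_2)}{|J|^\beta}\lesssim m(E).
\tag{5.1}
$$

Three points of diameter about $2^{-j}$ lie in two adjacent dyadic intervals of about that length. Hence $W(\mu)\lesssim\sum_J\mu(J)^3|J|^{-\beta}$, where the sum runs over all generations.

A leaf $J$ and its descendants contribute $O(\mu(J)^3|E\cap J|^{-\beta})$. This is $O(\mu(J))$, since $\mu(J)\le m_J\le|E\cap J|^{\beta/2}$. For the intervals above the leaves, iterate

$$
\mu(J)^3=\mu(J_1)^3+\mu(J_2)^3+3\mu(J)\mu(J_1)\mu(J_2)
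$$

and sum the geometric series over ancestors. Their contribution is bounded by a constant times the sum of (5.1) and the leaf terms.

Thus $W(\mu)\lesssim m(E)$. The probability measure $\mu/m(E)$ then shows that $\gamma(E)\gtrsim m(E)$.

## 6. Three Charges, the Lower Bound

Here $\beta\le2$. First consider cuts of a common length $\ell$, with centres $x_i$ and gaps at least a fixed multiple of $\ell$. We claim that

$$
Q_{ij}=-\log(|x_i-x_j|+\ell)+O(1).
\tag{6.1}
$$

Let $\nu_i$ be the arcsine law of the $i$-th cut, and $U_i$ its potential, which is constant on that cut. Let $\Pi$ be the $I$-orthogonal projection on the charges which are neutral on each cut. Then $Q_{ij}=I(\nu_i,\nu_j)-I(\Pi\nu_i,\Pi\nu_j)$.

On such charges $U_i$ acts like $\sum_{k\ne i}\chi_k(U_i-U_i(x_k))$, where the $\chi_k$ are disjointly supported cutoffs in the plane, of scale $\ell$ and equal to one on the cuts. The Dirichlet integral of this function bounds $2\pi I(\Pi\nu_i)$, and it is $O(\sum_{k\neq i}\ell^2/|x_i-x_k|^2)=O(1)$. This proves (6.1).

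Now let $\mu$ be a probability measure on $E$ with $W(\mu)<\infty$. For small $\ell$, divide $E$ into cells of length between $2\ell$ and $4\ell$. In each cell of mass $\mu_i>0$ keep only a central cut of length $\ell$. Call the new support $E'$.

Use the first weight in (3.1), with $t_i=\mu_ie^{\beta Q_{ii}/2}$, and put $D_{ij}=e^{-\beta Q_{ij}}$. With coinciding indices included,

$$
\Theta_0=1+\lambda^2\sum\frac{\mu_i\mu_j}{D_{ij}}+\dots,\qquad \Theta_1=\lambda+\frac{\lambda^3}2\sum\mu_i\mu_j\mu_k\frac{D_{ij}}{D_{ik}D_{jk}}+\dots
$$

Thus $\alpha=1$ in Lemma 3. Write $D_1,D_2,D_3$ for the three values attached to a triple, with $D_3$ belonging to the closest pair. Symmetrizing gives

$$
\kappa=\frac16\sum\mu_i\mu_j\mu_k\,\frac{2D_3(D_1+D_2)-D_3^2-(D_1-D_2)^2}{D_1D_2D_3}.
\tag{6.2}
$$

The fraction is at most $2/D_1+2/D_2$. The two longer sides of a triple are at least half its diameter, so (6.1) gives $\kappa\lesssim W(\mu)$. Choosing $\lambda=W(\mu)^{-1/2}$ in (3.2) yields $m(\lambda)\gtrsim W(\mu)^{-1/2}$.

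It remains to remove the fugacity. Let $\phi_0$ be a uniform angle and $(\phi_i)$ an independent centred Gaussian vector of covariance $\beta Q$. Then $m(\lambda)$ is the mean of $\cos\phi_0$ under the weight $\exp\sum2\lambda t_i\cos(\phi_0+\phi_i)$. By Ginibre's inequality [18, 19] these cosines are positively correlated, so $m(\lambda)$ increases with $\lambda$.

As $\lambda\to\infty$, $b_i(n)/b_i(0)$ tends to $1$ from below. Hence $m(\lambda)\le m(E')\le m(E)$, which proves $m\gtrsim\gamma$.

## 7. The Variance, Cantor Sets

**Upper bound on $v$.** Let $h=\beta\log(2-x)$. By Lemma 2(iii), $v\lesssim\langle X(h)^2\rangle_0$. A tilt can only increase this variance, so Lemma 2(iv) gives

$$
v\lesssim m\qquad(\beta\le2).
\tag{7.1}
$$

For $\beta\le1$ we improve this with (4.2). For two neutral replicas, the class $c$ has probability $\Theta_{2\beta}(c,0)^2/\Theta_\beta(0,0)^2$. Put $m_c=\Theta_{2\beta}(c,1)/\Theta_{2\beta}(c,0)$. By symmetry, $m_c^2$ is the number $R$ of Lemma 2, so $m_c\le1$.

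Replicas of charges $1$ and $-1$ give $m^2=\mathbb E_cm_c$. Neutral replicas tilted by $h$ and $-h$ give

$$
\langle e^{X(h)}\rangle_0^2=\mathbb E_c\langle e^{X(2h)}\rangle^{(2\beta)}_{c,0}\le\mathbb E_c\,e^{O(m_c)}\le1+O(m^2).
$$

The first inequality follows from convexity and Lemma 2(iv) at $2\beta$, since the untilted mean is zero. By (2.7), $v\lesssim m^2$.

**Lower bound on $v$.** Let $\beta\le2$, and let $J,J'$ be intervals of length $\ell$ which differ by a translation $\delta\ge L_0\ell$, where we take $L_0\ge2$. Lemmas 1, 2(iii) and 4 give

$$
v(E)\gtrsim\delta^{2-\beta}\,m(E\cap J)\,m(E\cap J').
\tag{7.2}
$$

For $\beta\le1$, divide $[0,1]$ into equal intervals of length $\ell\asymp m^{2/\beta}$, with $\ell^{\beta/2}\le m/(2L_0+2)$. By Lemmas 1 and 5, $\sum_J m(E\cap J)\ge m$. The intervals with $m(E\cap J)\ge m\ell/2$ therefore contribute at least $m/2$, and there are at least $L_0+1$ of them. Applying (7.2) to the two extreme ones gives $v\gtrsim m^2\ell^{4-\beta}\asymp m^{8/\beta}$.

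This proves (1.2). Since $W$ is weakly lower semicontinuous, $\inf_{E\supset K}\gamma(E)=\gamma(K)$, and Theorem 1 follows. By Lemma 2(iii), when $v\to0$ the variance of every smooth linear statistic tends to zero with it.

**Cantor sets.** Let $S_j$ be the sum in (1.3). For any probability measure on $K_j$, convexity gives

$$
W(\mu)\gtrsim\sum_{i\le j}\rho^{-i\beta}\sum_{J\ \text{cut of}\ K_i}\mu(J)^3\ge S_j .
$$

For $\beta<2$ the uniform measure has $W\lesssim S_j$, so $\gamma(K_j)^2\asymp1/S_j$. Applying (7.2) to the two extreme intervals of a fixed generation gives $v(K_j)\gtrsim m(K_j)^2$. With Theorem 1 this proves (1.3), and also the case $\beta<2d$.

Finally let $2d<\beta'<\beta\le2$. Testing $\sigma_n$ against $\sum n_i\chi_i$ shows that $Q(n)\gtrsim\sum n_i^2$. Hence $\beta Q\ge\beta'Q+2\epsilon\sum n_i^2$, with $\epsilon>0$ independent of $j$. Passing to this smaller form increases $m$.

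By Jacobi's triple product, the factors $e^{-\epsilon n_i^2}$ are proportional to the second weight in (3.1), with $\lambda=1$ and $\tau_k=e^{-(2k-1)\epsilon}$. Then (3.2) at $\beta'$ and (6.1) give

$$
m(K_j)\lesssim\sum_ie^{-\beta'Q_{ii}/2}\lesssim(2\rho^{\beta'/2})^j\longrightarrow0 .
$$

With (7.1) this completes the proof of Theorem 2.

## 8. Conclusion

The even $N$ correlator of the double well has a counterpart on every support, and it is the smallest correlator which that support allows. For $0<\beta\le1$ its disappearance on a limiting spectrum is decided by the capacity (1.1).

Formula (6.2) shows why Hermitian matrices are special. For point charges, Heron's formula identifies its fraction with the squared Menger curvature of a triangle with sides $|x_i-x_j|^{\beta/2}$. At $\beta=2$ this triangle is flat, in agreement with the additivity of length. For $\beta<2$ its curvature produces the loss in (4.3).

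We expect Theorem 1 to hold for $1<\beta<2$ as well, but we have not proved the bound $m\lesssim\gamma$ there. The positivity used in (4.4) requires Proposition A at $2\beta$, and that proposition fails above $2$.

## Appendix A

We prove Proposition A by placing neutral conductors in the plane, which screen the interaction from $2$ down to $\beta$. Stability is preserved by positive one-body factors, by identifying variables, by extracting a nonzero coefficient, and by nonzero limits [15].

For $\beta=2$ and points $z_i$ in the plane, the polynomial is $\det(\sum_iw_iz_i^j\bar z_i^k)_{0\le j,k<N}$. This matrix has positive definite real part, so the polynomial is stable.

**Conductors.** Take finitely many disjoint closed discs avoiding the $x_i$, and put exactly $T$ further particles on each boundary circle. Let $\Delta_S$ be the Vandermonde product of $S$, and $\delta_S=\sum_{i\in S}\delta_{x_i}$. The operations above show that the coefficients

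$$
\Delta_S^2\,\Big\langle\exp\Big(-2\sum_{k<l}I(\zeta_k,\zeta_l)-2\sum_kI(\zeta_k,\delta_S)\Big)\Big\rangle
\tag{A.1}
$$

define a stable polynomial. Here the $\zeta_k$ are the centred counting measures of independent circular unitary ensembles of size $T$.

By the strong Szegő theorem, the real Laplace transforms of $\zeta_k$ increase with $T$ to those of the Gaussian charge of weight $e^{-I(\zeta_k)}$ [20]. The quadratic term in (A.1) is $\sum I(\zeta_k)-I(\sum\zeta_k)$. Relative to $\sum I(\zeta_k)$ it is of trace class, because the circles are disjoint, and its eigenvalues are below $1$, because $I>0$.

Drop its negative part and linearize its positive part by a Gaussian integral. The bound on Laplace transforms then shows that the exponential is bounded in $L^{1+\epsilon}$ for some $\epsilon>0$. We may therefore let $T\to\infty$ and do the Gaussian integral.

Let $\nu$ be $\delta_S$ minus a fixed charge of mass $N$ on the $x_i$, with each point smeared over a circle of small radius $\eta$. Up to one-body factors, $e^{-I(\nu)}$ equals $\Delta_S^2$, and the limit of (A.1) equals

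$$
\exp\big(-\min_\zeta I(\nu+\zeta)\big),
\tag{A.2}
$$

where $\zeta$ is neutral on each conductor.

**Screening.** We use the coated discs of Hashin and Shtrikman [21]. Put $\varphi=(2-\beta)/(2+\beta)$. Fill the region $|z|<1/\eta$, $|z-x_i|>\eta$, up to a small area, with finitely many small disjoint discs. At the centre of each put a conductor, of radius $r_0$, which occupies a fraction $\varphi$ of its area.

Let $U$ be the potential of $\nu$, so that $\int|\nabla U|^2=2\pi I(\nu)$. In one disc, $U$ is a constant plus modes proportional to $r^j\cos(j\vartheta+\vartheta_j)$, with Dirichlet integrals $\mathcal E_j$.

For a lower bound, replace $r^j$ by $(r^j-r_0^{2j}r^{-j})/(1-\varphi^j)$ in the shell and by $0$ in the core. The new function $u$ is continuous, constant on the conductors, and equal to $U$ outside the discs. Each $\mathcal E_j$ is multiplied by $(1+\varphi^j)/(1-\varphi^j)\le2/\beta$. Since $I(\nu)=\int u\,d(\nu+\zeta)$, the Cauchy–Schwarz inequality gives $I(\nu+\zeta)\ge\frac\beta2I(\nu)$.

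For an upper bound, use the denominator $1+\varphi^j$ instead, and let $Y$ be the piecewise gradient. Its normal component is continuous across the outer circles. Hence $-{\rm div}\,Y=2\pi(\nu+\zeta)$ for an admissible $\zeta$, and $2\pi I(\nu+\zeta)\le\int|Y|^2$. Now $\mathcal E_j$ is multiplied by $(1-\varphi^j)/(1+\varphi^j)$, which equals $\beta/2$ for $j=1$ and is at most $1$ otherwise.

As the discs shrink and exhaust the region, the modes $j\ge2$ and the uncovered part contribute $o(1)$. The complement of the region contributes $O(\eta^2)$. Letting $\eta\to0$ afterwards gives $\min_\zeta I(\nu+\zeta)=\frac\beta2I(\nu)+o(1)$ for all $S$. After removal of one-body factors, (A.2) tends to $|\Delta_S|^\beta$. ∎
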